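# How Many Adjacency Eigenvectors Does Modularity Partitioning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Meyer expand the leading eigenvector of the modularity matrix in adjacency eigenvectors and approximate it by the largest terms. We determine how many terms are needed in the worst case. For graphs with at most $n$ vertices, maximum degree at most $D$ and largest modularity eigenvalue at least $b$, the number needed for relative error $\varepsilon$ has order
$$n\min\{1,\;D/(\varepsilon b)^2\},$$
provided that $\varepsilon$ is bounded away from $1$ and that $D$ and $D/b$ exceed a constant. In particular, there are bounded-degree expanders whose leading modularity eigenvalue is well separated, but whose leading modularity eigenvector is nearly orthogonal to the span of any $cn$ adjacency eigenvectors. Linearly many terms can also be necessary to approximate the partition. Finally, a positive largest modularity eigenvalue exceeds the second adjacency eigenvalue by less than $\varphi^{-5}n$, where $\varphi$ is the golden ratio, and this constant is optimal.

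## 1 Introduction

Spectral partitioning divides a graph according to the signs of an eigenvector of an associated matrix. Fiedler [5] uses the Laplacian matrix for this purpose, and Newman [11] uses the modularity matrix. The latter differs from the adjacency matrix by a matrix of rank one, so one may hope that a few adjacency eigenvectors contain everything that modularity partitioning uses.

Several relations between the two matrices are known. Van Mieghem et al. [16] and Fasino and Tudisco [4] study the interlacing of their eigenvalues. Bolla [2] relates their normalized versions. Jiang and Meyer [9] prove that, after normalization and apart from degenerate cases, a single adjacency eigenvector gives the modularity partition. Without normalization, they write the leading modularity eigenvector as a combination of all adjacency eigenvectors and propose to keep the $p$ largest terms. Their error formula is expressed in the discarded coefficients, so it does not say how large $p$ must be.

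The number of nonzero terms is governed by the main eigenvalues of the graph, which Rowlinson [13] surveys. O'Rourke and Touri [12] show that almost all graphs have $n$ main eigenvalues. A nonzero term may be negligible, however. To our knowledge, the worst-case number of terms needed for a given accuracy has not been studied.

The main contribution of this paper is to determine that number up to a constant factor, for sparse and dense graphs alike. Let $\beta_1$ be the largest modularity eigenvalue and $D$ the maximum degree. If $\beta_1/\sqrt D\to\infty$, then $o(n)$ terms always suffice for a fixed accuracy. If $\beta_1$ has order $\sqrt D$, then linearly many may be needed to capture even one percent of the eigenvector. This remains true when all other modularity eigenvalues are below $\beta_1/100$.

Section 2 fixes the notation. Section 3 proves the upper bound, and Section 4 proves the matching lower bound. Section 5 passes from eigenvectors to partitions. Section 6 gives two extremal examples, and Section 7 concludes.

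## 2 Preliminaries

Let $G$ be a connected simple graph with $n$ vertices, $m$ edges and adjacency matrix $A$. We write $\mathbf e$ for the all-ones vector, $J$ for the all-ones matrix, $\mathbf 1_B$ for the indicator of a set $B$, and $\|\cdot\|$ for the Euclidean and spectral norms. With $\mathbf d=A\mathbf e$, the modularity matrix is
$$M=A-\frac{\mathbf d\mathbf d^T}{2m}.$$
Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$, and let $\beta_1\ge\dots\ge\beta_n$ be those of $M$. Interlacing gives $\sigma_1\ge\beta_1\ge\sigma_2\ge\beta_2$. The first inequality is strict because $\sigma_1$ is simple and $\mathbf d^Tu_1\neq0$. As in [9], put $\Delta=\beta_1-\sigma_2$.

We assume $\beta_1>0$, since otherwise Newman's method does not divide the graph. Fix a unit eigenvector $\mathbf m$ for $\beta_1$. As $M\mathbf e=0$, we have $\mathbf m\perp\mathbf e$. The eigenvector equation reads
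$$\beta_1\mathbf m=A(\mathbf m-\alpha\mathbf e),\qquad \alpha=\frac{\mathbf d^T\mathbf m}{2m}.\tag{2.1}$$
Write $\mathbf m=\sum_i\gamma_iu_i$. When $\Delta>0$, equation (2.1) gives the expansion of [9], namely
$$\gamma_i=\alpha\,\frac{u_i^T\mathbf d}{\sigma_i-\beta_1}.\tag{2.2}$$

Let $\operatorname{err}_p(G)$ be the least distance from $\mathbf m$ to a subspace spanned by at most $p$ eigenvectors of $A$, and let
$$p_\varepsilon(G)=\min\{p:\operatorname{err}_p(G)\le\varepsilon\}.$$
If $A$ has simple spectrum, then $\operatorname{err}_p(G)$ is exactly the relative error of the $p$-term approximation in [9]. In general it is that error for the most favorable eigenbasis.

## 3 Short Expansions of the Dominant Modularity Eigenvector

The upper bound needs no assumption on eigenvalue gaps or on the degree distribution. It uses the Frobenius norm to limit the number of large eigenvalues, as in Frieze and Kannan [7]. Its last step is Stechkin's inequality [6, Theorem 2.5].

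**Theorem 1.** *In every orthonormal eigenbasis of $A$,*
$$\sum_i|\gamma_i|\le\frac{\sqrt{n(\sigma_1-\Delta)}}{\beta_1},$$
*and the $p$ largest terms approximate $\mathbf m$ with error at most*
$$\frac{\sqrt{n(\sigma_1-\Delta)}}{2\beta_1\sqrt p}.\tag{3.1}$$
*If $G$ has maximum degree at most $D$ and $0<\varepsilon<1$, then $p_\varepsilon(G)\le n\min\{1,D/(\varepsilon\beta_1)^2\}$.*

*Proof.* By (2.1), $\beta_1\gamma_i=\sigma_i\,u_i^T(\mathbf m-\alpha\mathbf e)$ and $2m\alpha^2=\mathbf m^TA\mathbf m-\beta_1$. Since $\sum\sigma_i^2=2m$, the Cauchy–Schwarz inequality gives
$$\beta_1^2\Big(\sum_i|\gamma_i|\Big)^2\le2m(1+n\alpha^2)=n\Big(\frac{\mathbf e^TA\mathbf e}{n}+\mathbf m^TA\mathbf m-\beta_1\Big).$$
The vectors $\mathbf e/\sqrt n$ and $\mathbf m$ are orthonormal, so the two quadratic forms add up to at most $\sigma_1+\sigma_2$. This proves the first claim.

Let $g$ be the $p$-th largest $|\gamma_i|$, and let $h$ be the sum of the discarded $|\gamma_i|$. The squared error is at most
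$$gh\le\frac{(pg+h)^2}{4p}\le\frac1{4p}\Big(\sum_i|\gamma_i|\Big)^2,$$
which proves (3.1). As $\sigma_1\le D$, we obtain $p_\varepsilon(G)\le\lceil x/4\rceil\le x$, where $x=nD/(\varepsilon\beta_1)^2\ge1$. ∎

## 4 Graphs with Long Expansions

We begin with two known results. A signing of a graph is a symmetric matrix obtained by attaching signs to the nonzero entries of its adjacency matrix.

**Theorem 2** (Marcus, Spielman and Srivastava [10, Theorem 5.3]). *Every simple graph of maximum degree at most $D$ has a signing whose largest eigenvalue is at most $2\sqrt D$.*

**Theorem 3** (Broder et al. [3]; Tikhomirov and Youssef [15]). *There are absolute constants $C_0,q_0$ such that, for $N$ even and $q_0\le q\le N/2$, some $q$-regular simple graph on $N$ vertices has an adjacency matrix $F$ with $\|F-\frac qNJ\|\le C_0\sqrt q$.*

The main theorem says that Theorem 1 has the correct order in all four parameters.

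**Theorem 4.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let*
$$1/c\le D\le n,\qquad 0<b\le cD,\qquad 0<\varepsilon\le1-\eta.$$
*Then there is a connected simple graph $G$, with between $cn$ and $n$ vertices and all degrees in $[cD,D]$, such that $\beta_1\ge b$, $\ \beta_2\le\sigma_2\le\eta\beta_1$, and*
$$p_\varepsilon(G)\ge c\,n\min\Big\{1,\frac{D}{(\varepsilon b)^2}\Big\}.$$

The proof combines two observations and three lemmas. We replace the vertices of a weighted graph by cells of unequal sizes. The sizes do not affect the eigenvectors of the weighted graph, but they do affect the modularity eigenvector. Choosing them at random spreads the expansion over many terms.

Let $W$ be a symmetric nonnegative matrix and $z$ a positive vector. A graph or multigraph *realizes $(W,z)$ at scale $\ell$* if, for some $t$, its vertices split into cells of sizes $tz_i^2$ such that each vertex of cell $i$ sends $\ell W_{ij}z_j/z_i$ edges to cell $j$. This is an equitable partition [8]. Let $\Phi x$ be the vector equal to $x_i/(z_i\sqrt t)$ on cell $i$, and put
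$$M_W=W-\frac{Wzz^TW}{z^TWz}.$$

**Observation 5.** *The map $\Phi$ is an isometry with $A\Phi=\ell\,\Phi W$ and $\mathbf e=\sqrt t\,\Phi z$. Hence $\mathbf d=\ell\sqrt t\,\Phi Wz$ and $2m=\ell t\,z^TWz$, which gives $M\Phi=\ell\,\Phi M_W$. On the orthogonal complement of the range of $\Phi$, the matrices $A$ and $M$ coincide.*

We call the eigenvalues on this complement *new*. The next lemma controls them by the 2-lifts of Bilu and Linial [1]. Schildkraut [14] uses Theorem 2 for a similar purpose.

**Lemma 6.** *Let $W$ have zero diagonal and entries in $\{0,\dots,5\}$. Let every $z_i$ equal $1$ or a fixed positive integer $r$, and let $\ell$ be a positive multiple of $r^2$. Then some simple graph realizes $(W,z)$ at scale $\ell$, with $5\ell\le t<10\ell$ and all new eigenvalues at most $2\sqrt{d_{\max}}$, where $d_{\max}$ is its maximum degree.*

*Proof.* Take cells of sizes $z_i^2$, and join every vertex of cell $i$ to every vertex of cell $j$ by $\ell W_{ij}/(z_iz_j)$ parallel edges. This loopless multigraph realizes $(W,z)$ with $t=1$. Its new eigenvalues are zero and its edge multiplicities are at most $5\ell$.

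Given a loopless realization with adjacency matrix $A'$, apply Theorem 2 to the simple graph formed by the odd entries of $A'$, and call the signing $S$. Then
$$\frac12\begin{pmatrix}A'+S&A'-S\\A'-S&A'+S\end{pmatrix}$$
is a nonnegative integer matrix with zero diagonal. It realizes $(W,z)$ at the same scale, with $t$ doubled and the degrees unchanged. It acts as $A'$ on vectors $(x,x)$ and as $S$ on vectors $(x,-x)$, so the added eigenvalues are at most $2\sqrt{d_{\max}}$. An entry $a$ is replaced by entries at most $\lceil a/2\rceil$. After $\lceil\log_2(5\ell)\rceil$ steps the graph is simple. ∎

We now choose $W$ and $z$. Fix a large integer $K$ depending on $\eta$, and then a large integer $Q$ depending on $K$. Constants in $O(\cdot)$ and $\asymp$ are absolute, while $C_K$ denotes constants depending only on $K$. Let $q\ge Q$ be an integer and let $N\ge Qq$ be even. An integer $k$, a $K\times K$ matrix $X$ and a sign $\theta$ are chosen in one of two ways.

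- **Case I:** $k=\lceil K^{1/4}\sqrt q\,\rceil$, $\ X=J-I$ and $\theta=-1$.
- **Case II:** $K^{1/4}\sqrt q\le k\le q/K^2$, $\ X=I$ and $\theta=1$.

In both cases $k\le q/K^2$. Use Theorem 3 to choose a $q$-regular graph $F$ on $KN$ vertices and a $k$-regular graph $F'$ on $N$ vertices. Let $Z$ be the adjacency matrix of the cycle $1,2,\dots,KN$, and put
$$W=2F+2X\otimes F'+Z.$$
This matrix has zero diagonal, entries in $\{0,\dots,5\}$ and a constant row sum $\lambda_1\in[2q,3q]$. The factors $2$ permit a reduction modulo $2$, a familiar device for walk matrices (see Wang [17]).

**Observation 7.** *Every eigenvalue of $W$ has multiplicity at most two.*

Indeed, $W\equiv Z\pmod2$ and $Z\mathbf 1_{\{i\}}=\mathbf 1_{\{i-1\}}+\mathbf 1_{\{i+1\}}$. Thus the vectors $W^j\mathbf 1_{\{1\}}$ and $W^j\mathbf 1_{\{2\}}$, $j\ge0$, span $\mathbb F_2^{KN}$. Some $KN$ of them have odd determinant, so they span $\mathbb R^{KN}$. A vector in an eigenspace that vanishes at coordinates $1$ and $2$ is orthogonal to all of them, and is therefore zero.

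Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $W$, with $v_1=\mathbf e/\sqrt{KN}$. Let $P_{\mathcal I}$ be the orthogonal projection onto the span of the $v_i$ with $i\in\mathcal I$. The coordinates form $K$ blocks of length $N$. Let $\Pi$ project onto the vectors that are constant on each block and have sum zero. Since $\|X\|\sqrt k\le\sqrt q$, we have
$$R:=W-\lambda_1v_1v_1^T=2\theta k\,\Pi+E,\qquad\|E\|=O(\sqrt q),\qquad\|R\|\le3k.\tag{4.1}$$
As $\Pi$ has rank $K-1$, Weyl's inequalities show that $\mathcal L=\{i\ge2:|\lambda_i|>\|E\|\}$ has fewer than $K$ elements. Also,
$$(R^2)_{ii}=\sum_jW_{ij}^2-\frac{\lambda_1^2}{KN}\in[q,15q].\tag{4.2}$$

Let $B$ be the first block. For $i\in B$, independently put $z_i=K^2$ with probability $1/K$ and $z_i=1$ otherwise. Outside $B$, put $z_i=1$. Write
$$z=\bar z+\xi,\qquad \bar z=\mathbb Ez=\mathbf e+(K-1/K)\mathbf 1_B.$$
The entries of $\xi$ in $B$ have variance $\nu\asymp K^3$, and
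$$\|\bar z\|\asymp\|\Pi\bar z\|\asymp K\sqrt N.\tag{4.3}$$
Put $\omega=\sqrt{qK^3N}$.

**Lemma 8.** *There is $\delta=\delta(K)>0$ such that, with probability at least $0.9$,*

1. $(v_1^Tz)^2\asymp KN$,
2. $\theta\,z^TRz\asymp kK^2N$,
3. $\|R\xi\|\asymp\omega$,
4. $\|P_{\mathcal I}R\xi\|\le\omega/K$ *whenever* $|\mathcal I|\le\delta N$.

*Proof.* The entries of $\xi$ are independent, centered and bounded by $K^2$. Hence $\operatorname{Var}(\xi^TY\xi)\le C_K\|Y\|_F^2$ for every symmetric $Y$, and $\mathbb E(x^T\xi)^4\le C_K\|x\|^4$ for every $x$.

For (1), we have $v_1^T\bar z\asymp\sqrt{KN}$ and $\operatorname{Var}(v_1^T\xi)\le\nu$.

For (2), equations (4.1) and (4.3) and the bound $k\ge K^{1/4}\sqrt q$ give
$$\theta\,\bar z^TR\bar z=2k\|\Pi\bar z\|^2+O(\sqrt q\,K^2N)\asymp kK^2N.$$
The remainder $2\bar z^TR\xi+\xi^TR\xi$ has mean $-\nu\lambda_1/K=O(K^2q)$ and variance at most $C_Kk^2N$.

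For (3), equation (4.2) gives $\mathbb E\|R\xi\|^2\asymp\omega^2$. The variance of $\|R\xi\|^2$ is at most
$$C_K\|R\|^2\|R\|_F^2\le C_Kk^2qN\le C_K\omega^4/Q.$$
For large $Q$, Chebyshev's inequality now gives each of (1)–(3) with probability at least $0.99$.

For (4), note that
$$\mathbb E\|P_{\mathcal L}R\xi\|^2\le9k^2K\nu\le C_K\omega^2/Q,\qquad\mathbb E\sum_i(v_i^T\xi)^4\le C_KN.$$
By Markov's inequality, with probability at least $0.98$ we have both $\|P_{\mathcal L}R\xi\|\le\omega/(2K)$ and $\sum_i(v_i^T\xi)^4\le C_KN$. Every $\mathcal I$ with $|\mathcal I|\le\delta N$ then satisfies
$$\|P_{\mathcal I\setminus\mathcal L}R\xi\|^2\le\|E\|^2\sqrt{|\mathcal I|\,C_KN}\le C_K\sqrt\delta\,\omega^2.$$
This is at most $\omega^2/(2K)^2$ when $\delta$ is small. ∎

**Lemma 9.** *Let $z$ satisfy Lemma 8. Then $M_W$ has an eigenpair $(\mu,y)$ with $\mu\ge6k$ such that the following holds whenever $|\mathcal I|\le\delta N/2$.*

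*In Case I, $\mu\asymp K^{1/2}k$, $\ \|y-R\xi\|=O(K^{-1/4}\omega)$, and*
$$\|y-P_{\mathcal I}y\|\ge\big(1-O(K^{-1/4})\big)\|y\|.$$
*In Case II, $\mu\asymp Kk$ and, for an absolute constant $c_1>0$,*
$$\|y-P_{\mathcal I}y\|\ge c_1\frac{\sqrt q}{k}\|y\|.$$

*Proof.* For $6k\le x\le q$, let $f(x)=z^T(xI-W)^{-1}Wz$. Expanding in the $v_i$ gives
$$f(x)=-\frac{\lambda_1}{\lambda_1-x}(v_1^Tz)^2+\frac{z^TRz}{x}+\frac{(Rz)^T(I-R/x)^{-1}Rz}{x^2}.\tag{4.4}$$
Here $\lambda_1/(\lambda_1-x)\in[1,2]$, and the eigenvalues of $(I-R/x)^{-1}$ lie in $[2/3,2]$. By (4.1) and (4.3), $\|R\bar z\|=O(kK\sqrt N)$.

In Case I, $kK\sqrt N\asymp K^{-1/4}\omega$, so $\|Rz\|^2\asymp\omega^2\asymp k^2K^{5/2}N$. At $x=aK^{1/2}k$, the three terms of (4.4) have the signs and orders of
$$-KN,\qquad-K^{3/2}N/a,\qquad K^{3/2}N/a^2.$$
In Case II, $\|Rz\|^2=O(k^2K^{5/2}N)$. At $x=aKk$, the three terms have the signs and orders of
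$$-KN,\qquad KN/a,\qquad O(K^{1/2}N/a^2).$$
In both cases, for large $K$, the function $f$ is positive when $a$ is a small absolute constant and negative when $a$ is a large one. Both points lie in $[6k,q]$, so $f$ has a root $\mu$ of the stated order. Put
$$y=\mu(\mu I-W)^{-1}Wz=-\frac{\mu\lambda_1}{\lambda_1-\mu}(v_1^Tz)v_1+(I-R/\mu)^{-1}Rz.\tag{4.5}$$
Then $z^Ty=0$ and $Wy=\mu y-\mu Wz$. Hence $z^TWy=-\mu z^TWz$, and so $M_Wy=\mu y$.

In Case I, (4.5) gives
$$\|y-R\xi\|\le O(\mu\sqrt{KN})+O(k/\mu)\|Rz\|+\|R\bar z\|=O(K^{-1/4}\omega).$$
Lemma 8 then gives $\|y\|\asymp\omega$ and $\|P_{\mathcal I}y\|=O(K^{-1/4}\omega)$, as required.

In Case II, (4.5) gives $\|y\|=O(K^{3/2}k\sqrt N)=O(\omega k/\sqrt q)$. Let $\mathcal I'$ be the complement of $\mathcal I\cup\mathcal L\cup\{1\}$. Since $|\mathcal I\cup\mathcal L|\le\delta N$ for large $Q$,
$$\|y-P_{\mathcal I}y\|\ge\tfrac23\|P_{\mathcal I'}Rz\|\ge\tfrac23\big(\|R\xi\|-\omega/K-\|E\|\|\bar z\|\big).$$
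The right side has order $\omega$, because $\|E\|\|\bar z\|=O(K^{-1/2}\omega)$. ∎

*Proof of Theorem 4.* Let $\kappa=1/(40K^5Q)$ and $\tau=18/(\kappa c_1^2)$, and put
$$\ell=K^4\Big\lceil\frac{\tau(\varepsilon b)^2}{D}\Big\rceil,\qquad q=\Big\lfloor\frac{\kappa D}{\ell}\Big\rfloor,\qquad N=2\Big\lfloor\frac{n}{20K^5\ell}\Big\rfloor.$$
The hypotheses give $\ell/D\le K^4(\tau c^2+c)$. For small $c$ it follows that
$$q\ge Q,\qquad q\ge\frac{\kappa D}{2\ell},\qquad N\ge\frac n{20K^5\ell}\ge Qq,\qquad\ell\sqrt q\ge\frac{3\varepsilon b}{c_1}.\tag{4.6}$$
If $b\le K^{1/4}\ell\sqrt q$, use Case I. Otherwise use Case II with $k=\lceil b/\ell\rceil$. This is allowed because $k\le2b/\ell\le4cq/\kappa\le q/K^2$. In both cases $\ell k\ge b$.

Choose $z$ satisfying Lemma 8, and let $G$ be given by Lemma 6 with $r=K^2$. Its number of vertices $t\|z\|^2$ lies between $5\ell KN\ge n/(4K^4)$ and $10\ell K^5N\le n$. Its degrees $\ell(Wz)_i/z_i$ lie in
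$$[\,2\ell q/K^2,\;3K^2\ell q\,]\subseteq[\,\kappa D/K^2,\;D\,].$$

The new eigenvalues are at most $2\sqrt{3K^2\ell q}\le\ell k$. By Observation 5, $\sigma_1=\ell\lambda_1$ and $\sigma_2\le3\ell k$. Thus $\sigma_1$ is simple and has the positive eigenvector $\Phi v_1$, so $G$ is connected. The number $\ell\mu\ge6\ell k$ is an eigenvalue of $M$ larger than $\sigma_2\ge\beta_2$. Therefore $\beta_1=\ell\mu\ge b$ is simple, $\mathbf m=\pm\Phi y/\|y\|$, and $\sigma_2/\beta_1\le O(K^{-1/2})\le\eta$.

Take any $p\le\delta N/4$ eigenvectors of $A$. Let $\mathcal I$ consist of the indices $i$ for which $\ell\lambda_i$ is one of their eigenvalues. Observation 7 gives $|\mathcal I|\le\delta N/2$. The distance from $\mathbf m$ to their span is at least its distance to the sum of their eigenspaces, which equals $\|y-P_{\mathcal I}y\|/\|y\|$. In Case I this exceeds $1-\eta\ge\varepsilon$. In Case II it is at least $c_1\ell\sqrt q/(2b)>\varepsilon$, by (4.6). Hence
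$$p_\varepsilon(G)>\frac{\delta N}4\ge\frac{\delta n}{80K^5\ell}.$$
The theorem follows from $\ell\le K^4(1+\tau)\max\{1,(\varepsilon b)^2/D\}$. ∎

## 5 Truncated Expansions and Modularity Clustering

Clustering uses only the signs of $\mathbf m$, and a poor approximation of $\mathbf m$ could still have the correct signs. We show that the signs can also require linearly many terms, even if the coefficients are chosen afresh.

A *term* is the projection of $\mathbf m$ onto an eigenspace of $A$. For a simple eigenvalue it is $\gamma_iu_i$. The partition of a vector separates its positive entries from the others.

**Theorem 10.** *For every $\eta\in(0,1)$ there is $c>0$ such that, whenever $1/c\le D\le n$, some connected simple graph with at most $n$ vertices, maximum degree at most $D$ and $\sigma_2\le\eta\beta_1$ has the following property. The partition of every linear combination of at most $cn$ terms differs from that of $\mathbf m$ on at least $cn$ vertices, under either matching of the sides.*

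*Proof.* Use the proof of Theorem 4 with $b$ so small that $\ell=K^4$ and Case I applies. Put $\Lambda=\omega\sqrt{KN}=K^2N\sqrt q$. We impose two further conditions on $z$.

First, let $\rho_i=\sum_{j\in B}R_{ij}^2$. Since $R_{ij}=W_{ij}-\lambda_1/(KN)$, we have $\rho_i\le5(W\mathbf 1_B)_i+q/K$. By (4.1),
$$\|W\mathbf 1_B\|^2\le\lambda_1^2N/K+9k^2N=O(q^2N/K).$$
Thus $\sum\rho_i^2=O(q^2N/K)$, while $\sum\rho_i\le15qN$ by (4.2). Consequently
$$\mathbb E\|R\xi\|_4^4\le\sum_i\big(3\nu^2\rho_i^2+25K^4\nu\rho_i\big)=O\big(\omega^4/(KN)\big).$$
With probability at least $0.99$, the same bound holds for $\|R\xi\|_4^4$ with a larger absolute constant. Lemma 8(3) and Hölder's inequality $\|x\|_1\ge\|x\|^3/\|x\|_4^2$ then give
$$\|R\xi\|_1\asymp\Lambda.\tag{5.1}$$

Second, let $j=\lfloor\delta'N\rfloor$. Let $\mathcal S\subseteq\{\pm1\}^{KN}$ encode the partitions of all combinations of $j$ of the vectors $v_i$. This set does not depend on $z$. The positivity sets of a $j$-dimensional space have VC dimension at most $j$, so the Sauer–Shelah lemma gives
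$$|\mathcal S|\le\binom{KN}{j}\Big(\frac{3KN}j\Big)^j\le\exp\Big(\frac N{9K^5}\Big)$$
for small $\delta'=\delta'(K)$. For a fixed sign vector $s$ we have $\|Rs\|^2\le9k^2KN$, and Hoeffding's inequality gives
$$\mathbb P\big(|s^TR\xi|>kN\big)\le2\exp\Big(-\frac{2N}{9K^5}\Big).$$
Hence, for large $Q$, some $z$ satisfies Lemma 8, equation (5.1), and $|s^TR\xi|\le kN$ for all $s\in\mathcal S$. Fix such a $z$.

Lemma 9 gives $\|y-R\xi\|_1=O(K^{-1/4}\Lambda)$. Therefore $\|y\|_1\asymp\Lambda$, while $|s^Ty|=O(K^{-1/4}\Lambda)$ for all $s\in\pm\mathcal S$. If $h$ indices satisfy $s_iy_i<0$, then
$$\|y\|_1-s^Ty\le2\sqrt h\,\|y\|=O(\sqrt h\,\omega).$$
So $h\ge c_2KN$ for an absolute constant $c_2>0$.

By Observation 7, a combination of at most $j/2$ terms equals $\Phi x$, where $x$ is a combination of $j$ of the $v_i$. The map $\Phi$ preserves signs cell by cell, and each cell has at least $5\ell$ vertices. At least $5c_2\ell KN$ vertices are therefore misplaced. By (4.6), both this number and $j/2$ are at least $cn$. ∎

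## 6 Examples

This section settles two constants by means of graphs built from cliques and regular graphs.

### 6.1 Nearly Disjoint Cliques

**Theorem 11.** *The factor $1/2$ in (3.1) cannot be replaced by a smaller constant.*

*Proof.* Fix $p$ and put $N=2p+1$. Let $L$ be the Laplacian of the path on $N$ vertices. Its eigenvalues are simple. Let $v_1=\mathbf e/\sqrt N,v_2,\dots,v_N$ be its orthonormal eigenvectors, and put $g=(v_2+\dots+v_N)/\sqrt{2p}$.

Choose a positive integer vector $z$ whose direction approximates that of $v_1+ag$, and let $P$ project onto $z^\perp$. For the exact direction, $P\mathbf e$ is parallel to $g-av_1$. By taking $a>0$ small and the approximation close, we can make $P\mathbf e/\|P\mathbf e\|$ arbitrarily close to $\pm g$, and $\rho=\max z_i^2/\min z_i^2$ arbitrarily close to $1$.

For an integer $T\to\infty$, put
$$W=T^2I+TJ-L,\qquad\ell=2\prod_iz_i,\qquad t=\Big\lceil\frac{\ell(T^2+T)}{\min z_i^2}\Big\rceil.$$
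Realize $(W,z)$ by placing an $\ell W_{ii}$-regular graph inside cell $i$ and biregular graphs between the cells. These exist because the inner degrees are even and smaller than the cell sizes, while the outer degrees are integers of size $O(T)$ with consistent edge counts. Comparison with a disjoint union of cliques on the cells bounds the new eigenvalues by $(\rho-1)\ell T^2+O(T)$.

Since $M_W=PM_WP$ and $PWz=O(T)$,
$$M_W=T^2P+T\,PJP+O(1).$$
Thus the leading eigenvector of $M_W$ tends to $\pm P\mathbf e/\|P\mathbf e\|$. By Observation 5, the graph is connected and $\sigma_1\sim\beta_1\sim\ell T^2$. Moreover $n\le(1+o(1))\rho N\ell T^2$.

The $v_i$ belong to distinct eigenvalues of $W$, and $g$ has $2p$ equal coefficients. So $\operatorname{err}_p(G)$ can be made arbitrarily close to $1/\sqrt2$, while (3.1) is at most $\sqrt{\rho(2p+1)/(4p)}+o(1)$. Let $\rho\to1$ and then $p\to\infty$. ∎

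### 6.2 A Clique and a Regular Graph

The expansion (2.2) is written in [9] in terms of $\Delta$, which vanishes for regular graphs. We determine how large it can be. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 12.** *Every connected graph with $\beta_1>0$ satisfies $\Delta<\varphi^{-5}n$. There are such graphs with $\Delta=(\varphi^{-5}-o(1))n$.*

*Proof.* Assume $\Delta>0$, so that $\alpha\ne0$. Put $w_i=(u_i^T\mathbf e)^2/n$; these numbers sum to $1$. The function $x/(\beta_1-x)$ increases for $x<\beta_1$. Hence (2.2) and $\mathbf e^T\mathbf m=0$ give
$$\frac{w_1\sigma_1}{\sigma_1-\beta_1}=\sum_{i\ge2}\frac{w_i\sigma_i}{\beta_1-\sigma_i}\le(1-w_1)\frac{\sigma_2}{\Delta}.$$
In particular $\sigma_2>0$. The positive numbers $\sigma_1-\beta_1$ and $\sigma_2$ have sum $\sigma_1-\Delta$, so
$$4w_1\sigma_1\Delta\le(1-w_1)(\sigma_1-\Delta)^2.$$
With $x=\sqrt{w_1}$, this is equivalent to $x(\sigma_1+\Delta)\le\sigma_1-\Delta$. As in Wilf [18], positivity of $u_1$ gives $\sigma_1=u_1^TAu_1<u_1^TJu_1=nx^2$. Therefore
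$$\Delta<n\,\frac{x^2(1-x)}{1+x}\le\varphi^{-5}n,$$
where the maximum is attained at $x=1/\varphi$.

For the converse, take the disjoint union of a clique on $(\varphi^{-2}+o(1))n$ vertices and a regular graph of degree $(\varphi^{-4}+o(1))n$ on the remaining vertices. Then $\sigma_1\sim\varphi^{-2}n$ and $\sigma_2\sim\varphi^{-4}n$, and the average degree is $\bar d\sim(\varphi^{-4}+\varphi^{-5})n=\varphi^{-3}n$. On the span of the indicators of the two parts, $M$ has the eigenvalues $0$ and $\sigma_1\sigma_2/\bar d\sim\varphi^{-3}n$. Choose the regular graph connected and join the parts by one edge. This changes $A$ and $M$ by $O(1)$ in norm, so
$$\Delta\ge(\varphi^{-3}-\varphi^{-4}-o(1))n=(\varphi^{-5}-o(1))n.\qquad∎$$

## 7 Conclusion

In the range of Theorem 4, the worst-case fraction of adjacency eigenvectors needed to approximate the leading modularity eigenvector has order $\min\{1,D/(\varepsilon\beta_1)^2\}$. Truncation is therefore always effective when $\beta_1$ is much larger than $\sqrt D$. At the scale $\sqrt D$, both the eigenvector and its partition can require linearly many terms, even with comparable degrees and a large eigenvalue gap. For the normalized matrices, one eigenvector suffices.

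The lower bounds are existence results with small constants. They do not cover very small maximum degree or values of $\beta_1$ close to $D$. It also remains open whether simple graphs can require $(1-\varepsilon^2-o(1))n$ terms, which is the most that any orthonormal expansion can require.
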